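# Queues with optimal service resetting: universal moment thresholds for light-tailed jobs on heavy-tailed servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $S\&X$ queue, a reset redraws the server slowdown $S$ but leaves the job size $X$ unchanged. We ask what fluctuations remain when the resetting times are i.i.d. and their entire distribution is optimized. We take $X$ to be light-tailed, unbounded and bounded away from zero. We take $S$ to be continuous with a dominatedly varying tail, and bounded away from zero in the multiplicative model. In both the multiplicative and additive models, every timer that minimizes the $k$-th moment of the service time leaves all moments below $k+1$ finite and makes all moments above $k+1$ infinite. Hence the timer that minimizes the mean service time gives the M/G/1 queue length infinite variance at every stable load. The timer that minimizes the mean queue length gives it an infinite third moment. For the additive model with subexponential $S$ and exponential-type $X$, we determine the tail of the mean-optimal timer up to constant factors, and show that nearly optimal timers share this tail over an explicit range. In that model we also obtain the exact order of the queue length tail, of the trade-off between the mean and higher moments, and of the smallest mean queue length in heavy traffic.

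## 1. Introduction

A request that stalls is often abandoned and submitted again. This helps when the server caused the delay, and it wastes work when the request is simply large. The $S\&X$ model of Gardner et al. (2017) separates these causes into a server slowdown $S$ and an independent job size $X$.

Following earlier work on traditional queues (Bonomo et al., 2022), Bonomo, Yechiali and Reuveni (2023) introduced resetting into this model. Each service attempt receives a fresh slowdown and a fresh, independent copy of a timer $R$, while the job keeps its size. They derived the distribution of the total service time $V$, and found conditions under which Poissonian resetting lowers its mean. In their examples with a fixed job size, the optimal resetting rate also lightens the tail of the queue length.

Optimal resetting of a single task is indeed known to control fluctuations. A deterministic timer minimizes the mean (Luby et al., 1993), and the coefficient of variation is then at most one (Pal & Reuveni, 2017). At a positive, finite optimal Poissonian rate it equals one, whatever the task (Reuveni, 2016). Is there a universal law for fluctuations under the optimal timer when job sizes vary?

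We show that there is one when light-tailed, unbounded jobs meet a heavy-tailed server, and that it points in the opposite direction. Under the assumptions of Theorem 1, the timer that minimizes $\mathbf E[V]$ satisfies
$$\sup\{q:\mathbf E[V^q]<\infty\}=2 .$$
The threshold does not depend on the tail parameters of $S$ or $X$, or on whether they are added or multiplied. Minimizing the $k$-th moment only moves it to $k+1$.

A heuristic explains the value 2. Allowing attempts to run past time $t$ costs about $\Pr(R>t)\Pr(S>t)$, since stalled attempts survive longer. Jobs larger than $t$ cost about $\Pr(X>t)/\Pr(R>t)$, since they must wait for a long timer. Balancing the two gives
$$\Pr(R>t)\approx\sqrt{\Pr(X>t)/\Pr(S>t)} .$$
When $X$ has much the lighter tail, a job that needs $v$ attempts therefore has probability about $v^{-2}$. Theorem 2 proves this balance for the additive model with subexponential $S$ and exponential-type $X$.

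Several earlier works are related. Restarting a job of unbounded size is known to produce heavy tails (Asmussen et al., 2008; Jelenković & Tan, 2013). There the interruption law is prescribed, and the exponent depends on it. The idea that optimization itself can create power laws is due to the theory of highly optimized tolerance (Carlson & Doyle, 1999), and square-root allocation rules are familiar in random search (Press, 2009).

The closest work is that of Evans and Ray (2025), who vary the timer distribution for a diffusive search with a random target. They write down the stationarity condition for the mean, which is the case $k=1$ of the equality in Sec. 2.1. They solve it, using a symmetry of diffusion, by a target density proportional to the squared success probability. For a two-point target, García-Valladares et al. (2023) found that fluctuations at the mean-optimal resetting rates diverge as one target becomes rare. Our results require no solvable model. They hold for every minimizer over broad classes of distributions, extend to higher-order criteria and, in the additive model, to near-minimizers.

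Sec. 2 proves the moment threshold for the multiplicative model, by an argument that also covers the additive one. Sec. 3 gives the sharper additive results. Sec. 4 treats the M/G/1 queue and an example, and Sec. 5 concludes. Supporting derivations are in the Appendix.

Throughout, $\bar F$, $\bar H$ and $\bar G$ are the tail functions of $S$, $X$ and $R$, so that $\bar F(t)=\Pr(S>t)$. We write $\mathbf E_x$ for expectation given $X=x$, and $a\wedge b=\min(a,b)$. The positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

## 2. Multiplicative $S\&X$ queues with optimal service resetting

The following assumptions hold in the whole paper.

- The job size satisfies $X\ge1$, is unbounded, and has $\mathbf E[e^{aX}]<\infty$ for some $a>0$.
- The slowdown $S\ge0$ is finite and has a continuous distribution. In the multiplicative model, $S\ge1$.

Any positive lower bounds can be brought to 1 by a choice of units. We fix an integer $K$ with $\Pr(S<K)\ge1/2$.

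An attempt on a job of size $x$ requires time $T_x=xS$. We shall use only the continuity of its distribution and the bounds
$$\max(x,S)\le T_x\le x(1+S), \tag{1}$$
which also hold for $T_x=x+S$. The attempt succeeds if $T_x<R$, and it lasts $Z=T_x\wedge R$.

We allow $R=\infty$, so never resetting is one of the competing timers. Attempts with $R<1$ cannot succeed, and deleting them shortens service. We therefore take $R\ge1$ without loss of generality.

The number $N$ of attempts is geometric given $X$, and $V\ge N$. Put
$$p_x=\Pr(T_x<R)\le \bar G(x),\qquad m_x=\mathbf E_x[Z]\ge1,\qquad \ell_x=\mathbf E_x[V]=m_x/p_x. \tag{2}$$
For $q\ge1$ we have (Appendix 6.1)
$$p_x^{-q}\le \mathbf E_x[N^q]\le\mathbf E_x[V^q]\le q^q\,\mathbf E_x[Z^q]\,p_x^{-q},\qquad \mathbf E_x[NV^q]\le C_q\,\mathbf E_x[Z^q]\,p_x^{-q-1}. \tag{3}$$

By a *criterion of order $k$* we mean $\mathbf E[V^k]$, for an integer $k\ge1$. We also count as a criterion of order 2 the mean M/G/1 queue length
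$$\mathbf E[L]=\lambda\mathbf E[V]+\frac{\lambda^2\mathbf E[V^2]}{2(1-\lambda\mathbf E[V])}, \tag{4}$$
at any arrival rate $\lambda>0$ for which some timer makes it finite. Its value is $\infty$ for an unstable queue.

**Theorem 1.** *Consider the multiplicative or the additive model under the assumptions above. Suppose that $S$ has a dominatedly varying tail, that is, $\bar F(t/2)\le C\bar F(t)$ for all $t$. Then each criterion of order $k$ is minimized by some timer. For every minimizer, all moments of $R$ are finite, and*
$$\mathbf E[V^q]<\infty\quad(0<q<k+1),\qquad \mathbf E[V^q]=\infty\quad(q>k+1).$$
*Moreover, $\mathbf E[V^{k+1}]<\infty$ if and only if $\mathbf E[S^k]<\infty$.*

The hypothesis includes regularly varying tails of every index. Iterating it gives $\bar F(t/u)\le Cu^\kappa\bar F(t)$ for $u\ge1$ and some $\kappa>0$. By Eq. (1), for $x,t\ge1$,
$$ct^{-\kappa}\le\bar F(t)\le\Pr(T_x>t)\le Cx^\kappa\bar F(t). \tag{5}$$

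Existence of a minimizer is shown in Appendix 6.2. Fix one, with law $\nu$. Its service time has a finite mean and $X$ is unbounded, so $\bar G(t)>0$ for all $t$. Also, $Z\le x(1+S\wedge R)$ and $\mathbf E[(S\wedge R)^k]\le\mathbf E[V^k]<\infty$. Thus $\mathbf E_x[Z^k]\le Cx^k$.

### 2.1 The optimality condition

Linearizing the criterion at the optimum gives a positive multiple of $\mathbf E[\varphi(V)]$. Here $\varphi(v)=v^k$, or $\varphi(v)=v^2+\theta v$ with $\theta>0$ in the case of Eq. (4).

Let $Y_i$ be the time spent before attempt $i$. Insert at that point one extra attempt, with timer $t$ and an independent requirement $T$ distributed as $T_x$. The service time becomes $Y_i+T$ if $T<t$, and $V+t$ otherwise. Summed over $i\le N$, the mean change in $\varphi$ is $A_x(t)-B_x(t)$, where
$$\begin{aligned}A_x(t)&=\mathbf E_x\big[N\{\varphi(V+T\wedge t)-\varphi(V)\}\big],\\ B_x(t)&=\mathbf E_x\Big[\mathbf 1_{\{T<t\}}\sum_{i=1}^N\{\varphi(V+T)-\varphi(Y_i+T)\}\Big].\end{aligned} \tag{6}$$
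Both are nonnegative and nondecreasing in $t$. Let $A$ and $B$ be their averages over $X$. Appendix 6.3 shows that
$$B(t)\le A(t)\quad(1\le t\le\infty),\qquad \int B_x\,d\nu=\int A_x\,d\nu\le C\,\mathbf E_x[V^k]. \tag{7}$$
In particular, $A(u)=B(u)<\infty$ for $\nu$-almost every $u$.

For $v,z\ge1$ we have $\varphi(v+z)-\varphi(v)\le C(zv^{k-1}+z^k)\le Cz^kv^{k-1}$. For $s\ge0$ we have $\varphi'(v+s)\ge ks^{k-1}$. Since $1\le N\le V$, it follows that, for $t<u$,
$$A_x(t)\le C\,\mathbf E_x[V^k]\,\mathbf E[(T_x\wedge t)^k],\qquad A_x(u)-A_x(t)\ge\int_t^u ks^{k-1}\bar F(s)\,ds. \tag{8}$$
The $i$-th summand in $B_x$ is at least $(V-Y_i)^k\ge(N-i+1)^k$ and at most $CV^kT^{k-1}$. Eq. (3) then gives
$$\begin{aligned}B_x(t)&\ge c\,p_x^{-k-1}\Pr(T_x<t),\\ B_x(u)-B_x(t)&\le Cx^kp_x^{-k-1}\,\mathbf E[T_x^{k-1};\,t\le T_x<u].\end{aligned} \tag{9}$$

### 2.2 Proof of the moment threshold

*Large jobs.* Apply $B(t)\le A(t)\le Ct^k$ at $t=(1+K)y$. Jobs with $x\le y$ have $\Pr(T_x<t)\ge1/2$, so
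$$\mathbf E[p_X^{-k-1};X\le y]\le Cy^k,\qquad y\ge1. \tag{10}$$
For each $0<q<k+1$, Hölder's inequality yields
$$\mathbf E[p_X^{-q};\,n-1<X\le n]\le(Cn^k)^{\frac q{k+1}}\,\bar H(n-1)^{1-\frac q{k+1}}\le Ce^{-cn}. \tag{11}$$
Taking $q=k$ and using Eq. (3), we get $\mathbf E[V^k;X>y]\le Ce^{-cy}$.

*Long timers.* Fix $t\ge2$ and define
$$I(u)=\int_{t/2}^uks^{k-1}\bar F(s)\,ds,\qquad I_t=\mathbf E[I(R);R>t].$$
For $u>t$ we have $I(u)\ge(t/2)^k\bar F(t)$. Therefore
$$0<(t/2)^k\bar F(t)\bar G(t)\le I_t\le\mathbf E[(S\wedge R)^k]<\infty .$$
The same lower bound on $I(u)$ and Eq. (5) give
$$\mathbf E[T_x^{k-1};\,t/2\le T_x<u]\le\frac2t\Big[(t/2)^k\Pr(T_x>t/2)+\int_{t/2}^uks^{k-1}\Pr(T_x>s)\,ds\Big]\le\frac{Cx^\kappa}{t}I(u).$$

For $\nu$-almost every $u>t$, Eqs. (7) and (8) imply
$$I(u)\le A(u)-A(t/2)\le B(u)-B(t/2).$$
Integrate this over $u>t$ with respect to $\nu$. Bound the contribution of jobs $x\le y$ by Eq. (9), and that of jobs $x>y$ by Eq. (7). For all $t\ge2$ and $y\ge1$, we obtain
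$$I_t\le\frac Ct\,\mathbf E[X^{k+\kappa}p_X^{-k-1};X\le y]\;I_t+Ce^{-cy}. \tag{12}$$

*Moments below $k+1$.* By Eq. (10), the expectation in Eq. (12) is at most $Cy^{2k+\kappa}$. For large $t$, let $y$ be a sufficiently small multiple of $t^{1/(2k+\kappa)}$. The first term is then at most $I_t/2$, so $I_t\le C\exp(-ct^{1/(2k+\kappa)})$. Since $\bar F(t)\ge ct^{-\kappa}$, the tail $\bar G$ decays faster than every power. All moments of $R$ are finite, and Eq. (3) becomes $\mathbf E_x[V^q]\asymp p_x^{-q}$. Eq. (11) now gives $\mathbf E[V^q]<\infty$ for $q<k+1$.

*Moments above $k+1$.* Suppose that $\mathbf E[V^q]<\infty$ for some $q>k+1$. Then $\mathbf E[p_X^{-q}]<\infty$, and Hölder's inequality gives $\mathbf E[X^{k+\kappa}p_X^{-k-1}]<\infty$. Letting $y\to\infty$ in Eq. (12) leaves $I_t\le CI_t/t$. This is impossible for large $t$, because $0<I_t<\infty$.

*The moment $k+1$.* If $\mathbf E[S^k]<\infty$, then Eqs. (7)–(9) and (11) give
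$$c\,\mathbf E[p_X^{-k-1}]\le B(\infty)\le A(\infty)\le C\,\mathbf E[X^{k}p_X^{-k}]<\infty .$$

Conversely, suppose that $\mathbf E[p_X^{-k-1}]<\infty$, and put $\sigma(u)=\mathbf E[(S\wedge u)^k]$. Each summand of $B_x$ is at most $C(V^k+VT^{k-1})$. Using Eqs. (1) and (3), and the finite moments of $R$, we find
$$B_x(u)\le Cp_x^{-k-1}+Cx^{k-1}p_x^{-2}\,(1+\sigma(u))^{1-1/k}.$$
The factor $x^{k-1}p_x^{-2}$ is integrable, by assumption if $k=1$ and by Eq. (11) if $k\ge2$. For $\nu$-almost every $u$, therefore, $\sigma(u)$ is finite and
$$\sigma(u)\le A(u)=B(u)\le C(1+\sigma(u))^{1-1/k}.$$
This bounds $\sigma(u)$ by a constant. Since $R$ is unbounded, $\mathbf E[S^k]<\infty$. ∎

## 3. Additive $S\&X$ queues with optimal service resetting

We now take $T_x=x+S$ and minimize the mean. We assume that $S$ is subexponential, meaning that $\Pr(S+S'>t)\sim2\bar F(t)$ for an independent copy $S'$. This includes Pareto, log-normal and heavy-tailed Weibull slowdowns. We assume that $X$ is of exponential type:
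$$0<\liminf_{t\to\infty}\frac{\bar H(t+1)}{\bar H(t)}\le\limsup_{t\to\infty}\frac{\bar H(t+1)}{\bar H(t)}<1. \tag{13}$$
Shifted Gamma and phase-type distributions are examples. Define
$$b(t)=\sqrt{\bar H(t)/\bar F(t)},\qquad d(t)=\sqrt{\bar H(t)\bar F(t)} .$$
Subexponential tails satisfy $\bar F(t+1)/\bar F(t)\to1$ (Foss et al., 2013). Hence, for $t,u\ge0$ and every $\eta>0$,
$$\bar F(t-u)\le C_\eta e^{\eta u}\bar F(t),\qquad ce^{-Cu}\le\frac{g(t+u)}{g(t)}\le Ce^{-cu}\quad\text{for } g=\bar H,\ b,\ d. \tag{14}$$

Let $J^*$ be the minimum of $\mathbf E[V]$, which is attained by Appendix 6.2. Let $M_q(\varepsilon)$ be the infimum of $\mathbf E[V^q]$ over timers with $\mathbf E[V]\le J^*+\varepsilon$. With $n$ ranging over the positive integers, set
$$\xi(v)=\min\{n:b(n)\le1/v\},\qquad \Lambda(v)=\bar F(\xi(v)),\qquad n_\varepsilon=\max\{n:d(n)\ge\varepsilon\}.$$
By Eq. (14), $\xi(v)\asymp\log v$ and $n_\varepsilon\asymp\log(1/\varepsilon)$. The difference $\xi(2v)-\xi(v)$ is bounded, so $\Lambda$ is slowly varying.

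**Theorem 2.** *Consider the additive model, with $S$ continuous and subexponential, and with $X\ge1$ satisfying Eq. (13). The constants below depend only on the laws of $S$ and $X$, and on $q$ in (iii).*

*(i) Every timer $R\ge1$ with $\mathbf E[V]=J^*+\varepsilon$, where $\varepsilon\ge0$, satisfies*
$$\Pr(R>n)\asymp\sqrt{\frac{\Pr(X>n)}{\Pr(S>n)}}\qquad\text{for all integers } n\ge1 \text{ with } d(n)\ge\varepsilon. \tag{15}$$

*(ii) Under every timer that minimizes the mean,*
$$\Pr(V>v)\asymp v^{-2}\Lambda(v),\qquad v\to\infty. \tag{16}$$

*(iii) As $\varepsilon\downarrow0$,*
$$M_2(\varepsilon)\asymp\mathbf E[S\wedge\log(1/\varepsilon)],\qquad M_q(\varepsilon)\asymp\varepsilon^{2-q}\,\bar F(n_\varepsilon)^{q-1}=\varepsilon^{2-q+o(1)}\quad(q>2). \tag{17}$$

Part (iii) shows that the effect is felt before the optimum is reached. For instance, coming within $\varepsilon$ of the best mean forces a third moment of at least $\varepsilon^{-1+o(1)}$.

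To prove (i), we make two changes to the timer, neither of which can lower the mean by more than $\varepsilon$. We may assume $\varepsilon\le1$, since $d\le1$. Call $n\ge1$ *admissible* if $d(n)\ge\varepsilon$. As $d$ is nonincreasing, the admissible integers form an initial segment.

Write $U(y)=\mathbf E[\ell_X;X>y]$. The function $m_x$ is nondecreasing and 1-Lipschitz, and $m_x\le x+\mathbf E[S\wedge R]\le Cx$. We shall also need the estimate (Appendix 6.4)
$$\mathbf E[\ell_X\bar F(t-X)]\le\varepsilon+C\bar F(t),\qquad t\ge0. \tag{18}$$

### 3.1 Lengthening the timer

Let $\zeta$ be an independent exponential variable with a small fixed rate $r$. Take an admissible $n$, an integer $0\le j<n$, and $0<\gamma\le\bar G(n-j)$. Using an independent coin, select an event of probability $\gamma$ inside $\{R>n-j\}$. On that event, replace $R$ by $\max(R,n+\zeta)$.

Primes denote the modified quantities. We have $p'_x\ge p_x$, and
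$$m'_x-m_x\le\gamma\,(j+1/r)\,\bar F(n-j-x),\qquad p'_x\ge\gamma\,\mathbf E[e^{-rS}]\,e^{-r(x-n)}\quad(x>n). \tag{19}$$
Since $m_x\ge1$, it follows that $\ell'_x\le m_x/p'_x+(m'_x-m_x)\ell_x$.

For $x\le n$, the first term is at most $\ell_x$. For $x>n$, use $m_x\le m_n(1+x-n)$. If $r$ is small, Eq. (14) gives
$$\mathbf E[(1+X-n)e^{r(X-n)};X>n]\le C\bar H(n).$$
The second term is controlled by Eq. (18), with $\varepsilon\le d(n)\le C\bar F(n)$. Comparing the two means gives
$$U(n)\le\varepsilon+C_j\,\gamma\bar F(n)+C_*\,\frac{m_n\bar H(n)}{\gamma}, \tag{20}$$
where $C_*$ does not depend on $j$.

We claim that, for some $\delta>0$ and all admissible $n$,
$$U(n)\le\delta^{-1}\sqrt{m_n}\,d(n),\qquad \bar G(n)\ge\delta\sqrt{m_n}\,b(n). \tag{21}$$
The first inequality implies the second, because $U(n)\ge m_n\bar H(n)/\bar G(n)$.

By Eq. (14), we can fix $j\ge1$ such that $b(n-j)\ge2C_*\sqrt{1+j}\,b(n)$ for all $n>j$. For $n\le j$, the claim holds with small $\delta$, since $U\le J^*+1$. For $n>j$, assume it at $n-j$. As $m_n\le(1+j)m_{n-j}$, the choice $\gamma=2C_*\delta\sqrt{m_n}\,b(n)$ satisfies $\gamma\le\bar G(n-j)$. Eq. (20) then yields
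$$U(n)\le\sqrt{m_n}\,d(n)\Big(1+2C_*C_j\delta+\frac1{2\delta}\Big).$$
The bracket is at most $1/\delta$ when $\delta$ is small, which completes the induction. This proves the lower bound in Eq. (15).

### 3.2 Shortening the timer

Let $M>K$ and $n_0>M+1$ be integers to be chosen, and let $n\ge n_0$ be admissible. Whenever $R>n$, replace it by $n-1$ with probability $1/2$. Define
$$I=\mathbf E\Big[\int_{n-1}^R\bar F(s)\,ds;\ R>n\Big]<\infty,\qquad \pi_x=\Pr(n-1\le x+S<R,\ R>n)\le p_x .$$
Then $m_x-m'_x\ge I/2$ and $p'_x=p_x-\pi_x/2\ge p_x/2$. Hence
$$\ell'_x-\ell_x=\frac{m'_x-m_x}{p'_x}+\ell_x\frac{p_x-p'_x}{p'_x}\le-\frac I2+\frac{\ell_x\pi_x}{p_x}.$$
Introduce the measure $w(dx)=\mathbf 1_{\{x\le n-M\}}\,m_xp_x^{-2}\Pr(X\in dx)$. Averaging over $X$ gives
$$\frac I2\le\varepsilon+U(n-M)+\int\pi_x\,w(dx). \tag{22}$$

We next bound the integral by $I/4$. For an integer $1\le i\le n-M$ and a job size $x\in(i-1,i]$, Eq. (21) gives
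$$p_x\ge\tfrac12\bar G(i+K)\ge c\sqrt{m_i}\,b(i).$$
Thus $w((i-1,i])\le C\bar H(i-1)/b(i)^2\le C\bar F(i)$. Consequently $w((y,y+1])\le C\bar F(y)$, with $C$ independent of $M$ and $n$. This mass is zero unless $0\le y<n-M$. For $u\ge n-1$, therefore,
$$\int\Pr(u<x+S\le u+1)\,w(dx)=\mathbf E\big[w((u-S,u-S+1])\big]\le C\,\mathbf E[\bar F(u-S);\,M-1<S\le u]. \tag{23}$$

By subexponentiality, the last expectation is at most
$$\Pr(S+S'>u)-\bar F(u)-\Pr(S\le M-1)\bar F(u)=\big(\bar F(M-1)+o(1)\big)\bar F(u)$$
as $u\to\infty$. Choose first $M$ and then $n_0$ so that Eq. (23) is at most $\bar F(u+1)/8$ for all $u\ge n_0-1$.

Given $R>n$, sum this bound over the integers $n-1\le u<R$. The sum is at most
$$\frac18\int_{n-1}^{R+1}\bar F(s)\,ds\le\frac14\int_{n-1}^R\bar F(s)\,ds .$$
So $\int\pi_x\,w(dx)\le I/4$. Eqs. (21) and (22) now give
$$\bar G(n)\bar F(n)\le I\le4\varepsilon+4U(n-M)\le C\sqrt{m_n}\,d(n).$$

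We have shown that $\bar G(n)\le C\sqrt{m_n}\,b(n)$ for all admissible $n$, the cases $n<n_0$ being absorbed into $C$. Since $m_n\le Cn$ and $b$ decays exponentially, the sum of $\bar G(n)$ over admissible $n$ is bounded by a constant. Hence $m_n\le\mathbf E[n\wedge R]+\mathbf E[S\wedge R]\le C$ for these $n$. This proves part (i).

### 3.3 The service time tail and the trade-off between moments

For an optimal timer every $n$ is admissible. Thus $R$ has an exponentially bounded tail. Since $\bar G(x+K)/2\le p_x\le\bar G(x)$, we have $p_x\asymp b(x)$. Eq. (3) gives $\mathbf E_x[V^q]\asymp b(x)^{-q}$.

Write $\xi=\xi(v)$. For large $v$, we have $b(\xi)\asymp1/v$ and $\bar H(\xi)\asymp v^{-2}\Lambda(v)$. A job with $x>\xi$ has $p_x\le C/v$, so it needs more than $v$ attempts with probability at least $c$. This is the lower bound in Eq. (16).

For smaller jobs, apply Markov's inequality with $q=3$:
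$$\Pr(V>v)\le\bar H(\xi)+Cv^{-3}\sum_{n\le\xi}\frac{\bar F(n)}{b(n)}\le Cv^{-2}\Lambda(v).$$
Here the sum is of the order of its last term, by Eq. (14). This proves (ii).

For (iii), we show that, for $q\ge2$,
$$M_q(\varepsilon)\asymp\sum_{n\le n_\varepsilon}\bar F(n)\,b(n)^{2-q}. \tag{24}$$
Every timer satisfies $\mathbf E[V^q]\ge\sum_n\Pr(n<X\le n+1)\,\bar G(n)^{-q}$. By Eq. (13), $\Pr(n<X\le n+1)\ge c\bar H(n)$ for large $n$. Part (i) then gives the lower bound in Eq. (24).

For the upper bound, apply the change of Sec. 3.1 to an optimal timer, with $j=0$, $\gamma=\bar G(n)$, and $r$ small in terms of $q$. By Eqs. (18) and (19), the mean increases by at most $Cd(n)$. This is at most $\varepsilon$ when $n-n_\varepsilon$ is a sufficiently large constant.

The new timer is at most $R+\zeta$, so its moments are bounded uniformly in $n$. Its success probabilities satisfy $p'_x\ge cb(x)$ for $x\le n$, and $p'_x\ge cb(n)e^{-r(x-n)}$ for $x>n$. Eq. (3) gives the upper bound in Eq. (24).

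For $q=2$, the sum in Eq. (24) is of order $\mathbf E[S\wedge n_\varepsilon]$. For $q>2$, it is of the order of its last term, $\bar F(n_\varepsilon)^{q-1}d(n_\varepsilon)^{2-q}$, and $d(n_\varepsilon)\asymp\varepsilon$. Eq. (17) follows. ∎

## 4. Queue length distribution of $S\&X$-M/G/1 queues with optimal service resetting

Let jobs arrive in a Poisson stream of rate $\lambda>0$ and be served in order of arrival, each keeping the server until it completes. When $\rho=\lambda\mathbf E[V]<1$, let $L$ be the stationary number of jobs in the system.

**Theorem 3.** *(i) Under the assumptions of Theorem 1, take any minimizer of a criterion of order $k$, and any load $0<\rho<1$. Then $\mathbf E[L^q]$ is finite for $0<q<k$ and infinite for $q>k$. It is finite for $q=k$ if and only if $\mathbf E[S^k]<\infty$.*

*(ii) Under the assumptions of Theorem 2, every timer that minimizes the mean service time gives, at each fixed load $0<\rho<1$,*
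$$\Pr(L>n)\asymp\Lambda(n)/n,\qquad n\to\infty .$$

*(iii) Under the assumptions of Theorem 2, as $\Delta=1-\lambda J^*\downarrow0$,*
$$\inf_R\mathbf E[L]\asymp\frac{\mathbf E[S\wedge\log(1/\Delta)]}{\Delta}.$$

*Proof.* Let $W$ be the stationary wait before service, independent of $V$. Then $L$ is distributed as the number of Poisson arrivals during a time $W+V$. For $q>0$, the moment $\mathbf E[W^q]$ is finite exactly when $\mathbf E[V^{q+1}]$ is (Asmussen, 2003, Ch. X). Part (i) follows from Theorem 1.

For (ii), let $V_e$ have density $\Pr(V>v)/\mathbf E[V]$. Eq. (16) and Karamata's theorem give $\Pr(V_e>v)\asymp\Lambda(v)/v$. This tail is dominatedly varying. It is also long-tailed, because its hazard rate tends to zero, and it is therefore subexponential (Foss et al., 2013). For subexponential $V_e$, Pakes (1975) proved that
$$\Pr(W>v)\sim\frac{\rho}{1-\rho}\Pr(V_e>v).$$
Hence $\Pr(W+V>v)\asymp\Lambda(v)/v$. Poisson concentration gives
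$$(1-o(1))\Pr(W+V>2n/\lambda)\le\Pr(L>n)\le\Pr\big(W+V>n/(2\lambda)\big)+e^{-cn},$$
which proves (ii).

For (iii), a stabilizing timer has $\mathbf E[V]<J^*+\Delta/\lambda$ and $1-\rho\le\Delta$. Conversely, a timer with $\mathbf E[V]\le J^*+\Delta/(2\lambda)$ has $1-\rho\ge\Delta/2$. By Eq. (4),
$$\frac{\lambda^2M_2(\Delta/\lambda)}{2\Delta}\le\inf_R\mathbf E[L]\le1+\frac{\lambda^2M_2(\Delta/(2\lambda))}{\Delta}.$$
Now apply Eq. (17). ∎

As an example, take the additive model with $X-1$ exponential of rate $a$. Poissonian resetting at rate $r<a$ has $p_x=\mathbf E[e^{-rS}]e^{-rx}$. Its service time has moment threshold $a/r$, which can be any number above one.

If $\bar F(t)=(1+t)^{-\alpha}$, the timer that minimizes the mean instead gives
$$\Pr(R>t)\asymp t^{\alpha/2}e^{-at/2},\qquad \Pr(V>v)\asymp\frac1{v^2(\log v)^\alpha},\qquad \Pr(L>n)\asymp\frac1{n(\log n)^\alpha}.$$
The index of the slowdown survives in the last two formulas only through a logarithm.

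If $S$ is log-normal, the stable queue without resetting has finite moments of every order. The timer that minimizes the mean increases its capacity, but makes the variance of its length infinite at every stable load.

## 5. Conclusions

We studied i.i.d. resetting timers for light-tailed, unbounded jobs on a heavy-tailed server. Under the assumptions of Theorem 1, optimizing a criterion of order $k$ places the moment threshold of the service time at $k+1$, and that of the queue length at $k$. Maximizing capacity thus gives the queue length infinite variance, while minimizing its mean gives it an infinite third moment. In the additive setting of Theorem 2, Eq. (17) states how much mean performance must be given up to control a higher moment.

Some restrictions on $S$ are necessary. With an exponential slowdown in the additive model, never resetting is optimal and no heavy tail appears. In the multiplicative model, if $\Pr(S<s)$ is bounded below by a power of $s$ near zero, then $1/p_x$ grows at most polynomially and the number of attempts has all moments.

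In the multiplicative model we determined moment thresholds but not pointwise tails. In the additive model we determined orders of magnitude but not leading constants. Timers that lengthen with a job's history, such as the scale-free protocol of Kuśmierz and Toyoizumi (2019), lie outside the class considered here, and the results above give a reason to study them in $S\&X$ queues.

## 6. Appendix

### 6.1 Derivation of Eq. (3)

Condition on $X=x$, write $p=p_x$, and continue the i.i.d. attempts indefinitely, with durations $Z_i$. The lower bounds follow from Jensen's inequality and $V\ge N$.

Since $Z_i$ is independent of $\{N\ge i\}$, Minkowski's inequality gives
$$\|V\|_q\le\|Z\|_q\sum_{i\ge1}(1-p)^{(i-1)/q}\le q\|Z\|_q/p,$$
where we used $(1-p)^{1/q}\le1-p/q$. The same argument gives $\|N\|_q\le q/p$.

Let $N_i$ count the attempts after the $i$-th, up to and including the next success. Then $N\le i+N_i$, and $N_i$, $Z_i$ and $\{N\ge i\}$ are independent. Therefore
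$$\|N^{1/q}V\|_q\le\|Z\|_q\sum_{i\ge1}(i+1/p)^{1/q}(1-p/q)^{i-1}\le(q+q^2)\,\|Z\|_q\,p^{-1-1/q}.$$

### 6.2 Existence of optimal timers

Let $\zeta$ be exponential with rate $r$. The timer $1+\zeta$ has $p_x\ge\frac12e^{-r(1+K)x}$. By Eq. (3), it makes $\mathbf E[V^k]$ finite when $r$ is small.

Probability laws on $[1,\infty]$ form a weakly compact set. Along a convergent sequence of laws, couple the timers of each attempt so that they converge almost surely. Ties between a requirement and a limiting timer have probability zero. Hence $V$ converges almost surely, including when the limiting run never ends, since $V\ge N$.

By Fatou's lemma, every moment of $V$ is lower semicontinuous in the timer law. So is Eq. (4), and each criterion attains its minimum.

### 6.3 Derivation of Eq. (7)

Fix a finite $t\ge1$. To realize the timer law $(1-\eta)\nu+\eta\delta_t$, insert before each original attempt an independent geometric number of extra attempts with timer $t$. This number has mean $\eta/(1-\eta)$. If $\Gamma$ extra attempts precede the original success, the new service time satisfies $V_\eta\le V+t\Gamma$.

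Condition on $X$ and the original run. For $\eta\le1/2$ and $1\le i\le k$, the conditional mean of $\Gamma^i$ is at most $C\eta N^i$. For $j\le k$, the conditional mean of $(V_\eta^j-V^j)/\eta$ is therefore bounded above by the integrable variable $C_tV^j$.

A single insertion at a specified position has probability $\eta(1-\eta)^N$, while multiple insertions contribute $O(\eta^2)$. The reverse Fatou lemma gives
$$\limsup_{\eta\downarrow0}\frac{\mathbf E[V_\eta^j]-\mathbf E[V^j]}{\eta}\le D_j,$$
where $D_j\in[-\infty,\infty)$ is $A(t)-B(t)$ computed with $v^j$ in place of $\varphi$. The criterion is differentiable and increasing in the moments it involves. If $A(t)<B(t)$, it would strictly decrease for small $\eta$. Thus $B(t)\le A(t)$, and monotone convergence extends this to $t=\infty$.

Next draw the timer of the single extra attempt from $\nu$. The bound on the increments of $\varphi$ gives
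$$\int A_x\,d\nu\le C\,m_x\,\mathbf E_x[NV^{k-1}]+C\,\mathbf E_x[Z^k]/p_x .$$
By Hölder's inequality and $\|N\|_k\le k/p_x$,
$$m_x\mathbf E_x[NV^{k-1}]\le k\,\ell_x\|V\|_k^{k-1}\le k\,\mathbf E_x[V^k].$$
By Wald's identity, $\mathbf E_x[Z^k]/p_x=\mathbf E_x[\sum_{i\le N}Z_i^k]\le\mathbf E_x[V^k]$. This proves the last bound in Eq. (7).

Finally, given $N\ge i$ and $Y_i$, the remaining service time is a fresh copy of the service time of a job of size $x$. Prefixing it with an attempt whose timer has law $\nu$ leaves its distribution unchanged. Each position $i$ therefore contributes zero to $\int(A_x-B_x)\,d\nu$. The sum over $i$ converges absolutely, since $\mathbf E_x[N\varphi(V)]<\infty$ by Eq. (3).

### 6.4 Derivation of Eq. (18)

Let $\nu$ be the law of a timer with excess $\varepsilon\le1$, and let $\nu_0$ be the law of $1+\zeta$, with $r$ small. For $0<\gamma\le1$, consider the timer law $(\nu+\gamma\nu_0)/(1+\gamma)$. Both $m_x$ and $p_x$ are linear in the law, so
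$$\ell'_x\le(1+C\gamma)\ell_x\qquad\text{and}\qquad\ell'_x\le Cxe^{rx}/\gamma .$$
Use the first bound for $x\le y$ and the second for $x>y$. The mean cannot decrease by more than $\varepsilon$, which gives
$$U(y)\le\varepsilon+C\gamma+Ce^{-2cy}/\gamma .$$
Choosing $\gamma=e^{-cy}$ yields $U(y)\le\varepsilon+Ce^{-cy}$ for $y\ge0$.

Since $U\le J^*+1$, we have $U(y)\le\varepsilon+C\Pr(\zeta'>y)$ for all real $y$, where $\zeta'$ is an independent exponential variable of rate $c$. Hence
$$\mathbf E[\ell_X\bar F(t-X)]=\mathbf E[U(t-S)]\le\varepsilon+C\,\mathbf E[\bar F(t-\zeta')]\le\varepsilon+C\bar F(t),$$
by Eq. (14) with $\eta=c/2$.
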